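# A direct proof of the reduction for semi-supervised novelty detection

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Novelty detection, Neyman-Pearson classification, learning reduction, regret identity.

**Abstract**

Blanchard, Lee and Scott showed that a novelty detector with a prescribed false positive rate can be learned by classifying nominal data against unlabeled data. They prove this reduction by two arguments by contradiction, one for each direction of the equivalence between optimal classifiers, followed by a computation for approximately optimal classifiers. We replace the three steps by one. The regret against unlabeled data is a convex combination of the regret against novelties and the unused part of the false positive budget. This identity can be proved first, in a few lines, and every assertion of the theorem can be read from it. We also settle the boundary cases, determine the exact condition under which the regret bound holds, and shorten the proof of the accompanying finite-sample guarantees.

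## 1 Introduction

In semi-supervised novelty detection (SSND), a learner receives $m$ observations from a nominal distribution $P_0$ and $n$ unlabeled observations from the mixture

$$P_X=(1-\pi)P_0+\pi P_1 .$$

Both the novelty distribution $P_1$ and its proportion $\pi$ are unknown. The aim is to miss as few novelties as possible while keeping the false positive rate at most $\alpha$.

The main theorem of Blanchard et al. [2009, Theorem 1] reduces this task to Neyman-Pearson (NP) classification of $P_0$ against $P_X$. It makes three assertions. Optimal detectors of size $\alpha$ solve the surrogate problem, solutions of the surrogate problem are optimal detectors, and approximate solutions are approximately optimal detectors. The theorem needs no densities and allows a restricted class of classifiers.

Our contribution is a proof of all three assertions by one argument, which uses only the definitions. The original proof is already short and elementary, and its last display is, after rearrangement, the identity we use. There the identity is deduced from the correspondence between optimal classifiers. We observe that it has an immediate proof of its own, after which both arguments by contradiction can be deleted. The simplification thus lies in the structure of the proof; we do not claim the formula as new.

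We prove the theorem for all $\alpha\in[0,1]$ and $\pi\in(0,1]$, with one necessary correction. The clause stating that a surrogate solution has false positive rate exactly $\alpha$ is false when $\pi=1$, as we show by an example.

Section 2 discusses earlier arguments. Section 3 contains the entire proof of the reduction, and Section 4 draws its statistical consequences. These are proved in Appendix A, and Appendix B examines the hypotheses.

## 2 Related work

*The original reduction*: The reduction was introduced by Scott and Blanchard [2009] and developed by Blanchard et al. [2009]. We follow the notation of the latter preprint. Its proof is the simplest complete one known to us, and our comparisons refer to it.

*Likelihood ratios*: The likelihood ratio of $P_X$ to $P_0$ is an increasing affine function of that of $P_1$ to $P_0$, so the NP lemma produces the same tests for both problems. Blanchard et al. [2009] give this argument as motivation, and Blanchard et al. [2016] and Scott [2019] extend it to other noise models and criteria. It concerns optimization over all classifiers, and by itself gives neither the result for a restricted class nor the regret bound.

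*Extensions*: Katz-Samuels et al. [2022] adapt the reduction to the sigmoid loss, with a further constraint on classification performance. Marandon et al. [2024] analyze a constrained empirical risk minimizer to obtain power guarantees under false discovery rate control. Rewriting risks through the mixture relation is also a standard device in learning from positive and unlabeled data [du Plessis et al., 2014].

*Borrowed techniques*: Writing an optimality gap as a sum of nonnegative terms, each of which must vanish at an optimum, is the familiar argument for complementary slackness [Boyd and Vandenberghe, 2004]. In Appendix A, the analysis of the empirical minimizer follows Cannon et al. [2002] and Scott and Nowak [2005]. The treatment of precision uses the linearization of ratios from fractional programming [Dinkelbach, 1967], which has been applied to classification regret by, among others, Kotłowski and Dembczyński [2017].

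## 3 The reduction

For a classifier $f:\mathcal X\to\{0,1\}$, write

$$R_0(f)=P_0(f=1),\qquad R_1(f)=P_1(f=0),\qquad R_X(f)=P_X(f=0).$$

The definition of $P_X$ gives

$$R_X(f)=\pi R_1(f)+(1-\pi)(1-R_0(f)). \tag{1}$$

This relation, and with it the rest of the section, also holds for randomized classifiers.

Fix a class $\mathcal F$ and a level $\alpha\in[0,1]$, and let $\mathcal F_\alpha=\{f\in\mathcal F:R_0(f)\le\alpha\}$ be the feasible set. We take it to be nonempty, so that the two problems are defined. Their optimal values and regrets are

$$R^*_{j,\alpha}=\inf_{g\in\mathcal F_\alpha}R_j(g),\qquad L_{j,\alpha}(f)=R_j(f)-R^*_{j,\alpha},\qquad j\in\{1,X\}.$$

We make the same assumption as Blanchard et al. [2009]:

**(A)** Each level $\beta\in(0,1)$ admits a classifier $f^*_\beta\in\mathcal F$ with $R_0(f^*_\beta)=\beta$ and $R_1(f^*_\beta)=R^*_{1,\beta}$.

The idea is visible in the plane with coordinates $(R_0,R_1)$. All feasible classifiers lie in the quadrant $\{R_0\le\alpha,\ R_1\ge R^*_{1,\alpha}\}$, and **(A)** places one of them at its corner. On this quadrant, $R_X$ is a constant plus a weighted $\ell^1$ distance to the corner. The surrogate regret must therefore be that distance.

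**Theorem 1** *Suppose that* **(A)** *holds, $0\le\alpha\le1$ and $\pi>0$. Then every classifier $f$ satisfies*

$$L_{X,\alpha}(f)=\pi L_{1,\alpha}(f)+(1-\pi)(\alpha-R_0(f)). \tag{2}$$

*In particular:*

*(i) If $R_1(f)=R^*_{1,\alpha}$ and $R_0(f)=\alpha$, then $R_X(f)=R^*_{X,\alpha}$.*

*(ii) If $f\in\mathcal F_\alpha$ and $R_X(f)=R^*_{X,\alpha}$, then $R_1(f)=R^*_{1,\alpha}$ and, provided $\pi<1$, $R_0(f)=\alpha$.*

*(iii) If $R_0(f)\le\alpha+\varepsilon$, then*

$$L_{1,\alpha}(f)\le\pi^{-1}\big(L_{X,\alpha}(f)+(1-\pi)\varepsilon\big).$$

**Proof** Let $S(f)$ be the right-hand side of (2). By (1), $S$ and $R_X$ differ by a constant, so

$$L_{X,\alpha}=S-\inf_{\mathcal F_\alpha}S. \tag{3}$$

Both terms of $S$ are nonnegative on $\mathcal F_\alpha$, and both vanish at $f^*_\alpha$. The infimum is therefore zero, which proves (2) for $0<\alpha<1$.

Now (i) follows from (2) by substitution, (ii) because nonnegative terms with sum zero must vanish, and (iii) because $\alpha-R_0(f)\ge-\varepsilon$.

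It remains to check that the infimum is also zero for $\alpha\in\{0,1\}$, where **(A)** supplies no $f^*_\alpha$. Let $g\in\mathcal F_\alpha$. If $R_0(g)=\alpha$, then $S(g)=\pi L_{1,\alpha}(g)$. Otherwise, $S(f^*_\beta)\le\pi L_{1,\alpha}(g)+(1-\pi)(\alpha-\beta)$ for every $\beta\in(R_0(g),\alpha)$. In both cases $\inf_{\mathcal F_\alpha}S\le\pi L_{1,\alpha}(g)$, and $L_{1,\alpha}(g)$ can be made arbitrarily small. ■

The first two paragraphs replace the whole of the original proof. The third has no counterpart there, since that proof invokes **(A)** at the level $\alpha$ itself.

## 4 Finite-sample guarantees

We next recover the statistical form of the reduction [Blanchard et al., 2009, Theorem 2]. Let $\widehat R_0$ and $\widehat R_X$ be the empirical risks on the nominal and unlabeled samples, and choose

$$\widehat f_\tau\in\arg\min\{\widehat R_X(f): f\in\mathcal F,\ \widehat R_0(f)\le\alpha+\tau\}.$$

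Let $Y$ be the hidden label of an unlabeled point $X$, with $Y=1$ for a novelty. The precision of $f$ for class $i$ is $Q_i(f)=P(Y=i\mid f(X)=i)$. It may be given any value in $[0,1]$ when the conditioning event is null.

**Theorem 2** *Suppose that* **(A)** *holds, $\pi>0$, and $\mathcal F$ has finite VC dimension $V\ge1$. Let $f^*\in\mathcal F$ satisfy $R_0(f^*)=\alpha$ and $R_1(f^*)=R^*_{1,\alpha}$. Let each sample be i.i.d., with $m,n\ge2$. For $\delta\in(0,1)$, set $\varepsilon_k=\sqrt{(V\log k-\log\delta)/k}$ and $\tau=14\varepsilon_m$. Then, with probability at least $1-\delta$,*

$$R_0(\widehat f_\tau)-\alpha\le28\,\varepsilon_m, \tag{4}$$

$$R_1(\widehat f_\tau)-R_1(f^*)\le28\,\pi^{-1}(\varepsilon_m+\varepsilon_n), \tag{5}$$

$$P_X(f^*=i)\,\big(Q_i(f^*)-Q_i(\widehat f_\tau)\big)\le28\,(\varepsilon_m+\varepsilon_n),\qquad i=0,1. \tag{6}$$

The preprint has $\varepsilon_n$ in the choice of $\tau$ and in (4). The index should be $m$, because the constraint involves only the nominal sample.

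The only outside result needed in the proof, which is in Appendix A, is the VC inequality. The original treats the two precisions by separate chains of estimates on fractions. Here both follow from one convex combination.

## 5 Conclusions

The reduction of SSND to NP classification rests on a single fact: up to a constant, the surrogate risk is a sum of two terms that are nonnegative on the feasible set and vanish at the same classifier. Starting from this fact gives the exact and approximate statements together. It also isolates the role of **(A)**, which serves only to make the infimum in (3) equal to zero.

## Appendix A: Proof of Theorem 2

We use the VC inequality combined with Sauer's lemma [Devroye et al., 1996, Theorems 12.5 and 13.2], under the usual measurability convention. If $\widehat P$ is the empirical distribution of $k$ independent draws from $P$, then for $t>0$,

$$\Pr\Big(\sup_{f\in\mathcal F}|\widehat P(f=1)-P(f=1)|>t\Big)\le8(k+1)^Ve^{-kt^2/32}.$$

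For $t=14\varepsilon_k$ and $k\ge2$, the right-hand side is at most $8k^{2V}\cdot\delta k^{-6V}\le\delta/2$. Hence, with probability at least $1-\delta$,

$$|\widehat R_0-R_0|\le14\varepsilon_m\quad\text{and}\quad|\widehat R_X-R_X|\le14\varepsilon_n\quad\text{throughout }\mathcal F .$$

On this event $f^*$ meets the empirical constraint. Since $\widehat R_X$ takes finitely many values, $\widehat f_\tau$ exists, and $\widehat R_X(\widehat f_\tau)\le\widehat R_X(f^*)$. We obtain (4) and $R_X(\widehat f_\tau)-R_X(f^*)\le28\varepsilon_n$. Parts (i) and (iii) of Theorem 1 then give (5).

For (6), put $\eta=28(\varepsilon_m+\varepsilon_n)$ and

$$T_i(f)=P(f(X)=i,\,Y=i),\qquad W_i(f)=P(f(X)=i,\,Y\ne i).$$

Then $W_1=(1-\pi)R_0$, $W_0=\pi R_1$ and $T_i=P(Y=i)-W_{1-i}$. By (4) and (5), passing from $f^*$ to $\widehat f_\tau$ raises each $W_i$ by at most $\eta$, and hence lowers each $T_i$ by at most $\eta$. The number $q=Q_i(\widehat f_\tau)\in[0,1]$ satisfies $(1-q)T_i(\widehat f_\tau)=qW_i(\widehat f_\tau)$. Therefore

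$$\begin{aligned}
P_X(f^*=i)\,(Q_i(f^*)-q)&=(1-q)T_i(f^*)-qW_i(f^*)\\
&=(1-q)\big(T_i(f^*)-T_i(\widehat f_\tau)\big)+q\big(W_i(\widehat f_\tau)-W_i(f^*)\big)\\
&\le\eta .
\end{aligned}$$

■

## Appendix B: The role of the hypotheses

We first show that the proviso $\pi<1$ in Theorem 1(ii) cannot be removed. Let $P_0$ and $P_1$ be uniform on $[0,1]$ and $[2,3]$, respectively, and let $\mathcal F$ consist of the thresholds $f_t=\mathbf 1_{\{x>t\}}$ for $0\le t\le1$. Then $R_0(f_t)=1-t$ and $R_1(f_t)=0$, so **(A)** holds. For $\pi=1$ and $\alpha=1/2$, the classifier $f_1$ is feasible and minimizes $R_X=R_1$, yet $R_0(f_1)=0\ne\alpha$.

The proof of Theorem 1 also determines how far **(A)** can be weakened. Condition (a) below is a slight relaxation, at a single level, of the sufficient condition **(A')** in Appendix B of Blanchard et al. [2009].

**Proposition 3** *Let $0<\pi<1$ and $\mathcal F_\alpha\neq\emptyset$, and do not assume* **(A)**. *The following are equivalent:*

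*(a) Some sequence $g_k\in\mathcal F_\alpha$ satisfies $R_0(g_k)\to\alpha$ and $R_1(g_k)\to R^*_{1,\alpha}$.*

*(b) Identity (2) holds for every classifier $f$.*

*(c) Assertion (iii) of Theorem 1 holds for every classifier $f$ and every $\varepsilon\ge0$.*

**Proof** Let $\Delta=\inf_{\mathcal F_\alpha}S\ge0$. Equation (3) does not use **(A)**, so $L_{X,\alpha}=S-\Delta$, and (b) says that $\Delta=0$. So does (a), because on $\mathcal F_\alpha$ the function $S$ combines the nonnegative quantities $L_{1,\alpha}$ and $\alpha-R_0$ with positive weights. We have already seen that (b) implies (c). Finally, (c) applied to $f\equiv1$ and $\varepsilon=1-\alpha$ reads $S(f)\le L_{X,\alpha}(f)$, which forces $\Delta=0$. ■
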